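# A Short Proof of Local Convergence under Commission and Omission Event Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recorded event streams often contain spurious events and lack genuine ones. Zhang, Fang and Yu proposed a weighted EM algorithm for clustering such streams. Their main theorem asserts local linear convergence up to an error of order $\sqrt H(1/\sqrt{NL}+\eta+1/L)$. We give a short proof based on one observation: only boundedly many inter-event intervals per period receive nonzero weight, whatever the contamination. Second moments then suffice, and the posterior probabilities are never differentiated. One hypothesis of the printed theorem can never hold, so we correct it and make explicit the conventions on which the original proof relies. The original restriction on the contamination proportion turns out to be unnecessary for the bound.

## 1 Introduction

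Purchase histories, medical records and television logs are sequences of time stamps, and one often wants to group individuals with similar temporal patterns. The task is harder when some events go unrecorded and others are spurious. Following Liu and Hauskrecht (2021), these are called omission and commission outliers.

Two lines of work are relevant. The first clusters sequences with mixtures of point processes (Xu and Zha, 2017; Yin et al., 2021). Zhang, Fang and Yu (2024) allow entire sequences to be outliers. Zhang, Fang and Yu (2025), cited below as ZFY, allow outliers inside every sequence. The second line proves local convergence of gradient EM through a gradient stability condition (Balakrishnan et al., 2017; Yan et al., 2017).

In this work we revisit Theorem 4 of ZFY. Their proof, the only one we know of, follows the gradient stability route and draws on two auxiliary theorems and twelve lemmas. It bounds derivatives of the posterior probabilities through exponential tail estimates, and it constructs an auxiliary population fixed point.

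Our route is more direct. The theorem tolerates an error of order $1/L$, so we can afford to set aside a fraction $O(1/L)$ of the sequences. By Chebyshev's inequality, all other sequences are classified almost perfectly. The update is therefore close to a gradient step on clean, correctly labelled data, and the mean value theorem handles that step.

The contributions are the following.

(a) One counting lemma controls contamination, classification and sampling error. We need no exponential inequality, posterior derivative or population fixed point.

(b) We prove that the shrink rate can be made smaller than one, although the relevant Jacobian need not be symmetric.

(c) We give a non-vacuous statement, with examples showing that its conventions cannot simply be dropped.

| Scope | Result | Explanation |
|---|---|---|
| Weighted sums | Lemma 1 | stability, mean and variance |
| Curvature | Lemma 2 | positive if the mean weight exceeds $1/2$ |
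| Parameter estimates | Theorem 1 | local linear convergence |

Several ideas come from earlier work. Nearly zero-one posteriors in separated mixtures appear in Dasgupta and Schulman (2007), and a split into good and bad samples appears in Kwon and Caramanis (2020). The bounded influence of contaminated windows, the integration in Lemma 1(c), and the preservation of class separation under weighting are ideas from ZFY. We prove everything that we use from that paper.

Sections 2 and 3 describe the data and the algorithm, Section 4 states the results, and Section 5 concludes. The supplement contains the proofs and the examples.

**Notation.** We write $[N]=\{1,\dots,N\}$ and let $X\sim\mathrm{Exp}(1)$. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|f\|_\infty=\sup\|f\|$. A constant $C$ depends only on $\psi,T,K,\kappa_{\max}$ and the constants in Assumptions 1–5, all introduced below. It does not depend on $H,N,L$ or $\eta$. Constants $C_\delta$ and $L_\delta$ may also depend on a failure probability $\delta$.

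## 2 Preliminary

### 2.1 Data Description

There are $N$ sequences on $[0,T_0]$, where $T_0=LT$ consists of $L$ periods. Sequence $n$ has a hidden label $Z_n\in[K]$. We condition on the labels and write $N_k$ for the size of class $k$. The clean sequences $S_n^\circ$ are independent Poisson processes with $T$-periodic intensities $\lambda^*_{Z_n}$.

A *gap* of a sequence $S$ is an interval $I=(s,s']$ between consecutive events. For a function $f$ of intervals, put
$$f[S]=\sum_{I\text{ a gap of }S}f(I).$$

### 2.2 Event Outliers

The observed sequence $S_n$ agrees with $S_n^\circ$ outside a family of disjoint open intervals, called *windows*, of total length at most $\eta T_0$. Inside the windows, any finite number of events may be inserted or deleted. These choices may depend on all the data.

## 3 Weighted Clustering Approach

### 3.1 Framework

The working intensity is $\lambda_B=B^\top\kappa$ with $B\in\mathbb R^H$. The basis functions $\kappa_1,\dots,\kappa_H$ are $T$-periodic, linearly independent in $L^2[0,T]$, and bounded in absolute value by $\kappa_{\max}$. The target $B_k^*$ maximizes the expected clean log-likelihood of class $k$. We write
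$$\mu=\max_k\|\lambda_{B_k^*}-\lambda_k^*\|_\infty .$$
The proof in ZFY identifies $\lambda_{B_k^*}$ with $\lambda_k^*$, which is the case $\mu=0$.

### 3.2 Weight Function

Let $\psi(x)=\phi'_{\rho,\rho}(x-1)$ be the weight function of ZFY with both tuning parameters equal to $\rho$. We use only two of its properties:

- $\psi$ is continuously differentiable and supported in some $[x_-,x_+]\subset(0,\infty)$;
- $\psi(x)=\Psi(xe^{-x})$ for a continuous nondecreasing $\Psi$, and $\psi(1)=1$.

Thus $\psi$ rises from $0$ to $1$ on $[0,1]$ and then falls back to $0$. Since $xe^{-x}$ vanishes at $0$ and at $\infty$,
$$\mathbb E[(1-X)\psi(X)]=\int_0^\infty\Psi(xe^{-x})\,(xe^{-x})'\,dx=0. \tag{1}$$
This is the unbiasedness identity of ZFY. Kobayashi and Watanabe (2020) found the same phenomenon for weights based on the Itakura–Saito distance. By (1) and integration by parts,
$$u:=\mathbb E\psi(X)=\mathbb E[X\psi(X)]=\mathbb E\psi'(X). \tag{2}$$

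For a positive intensity $\lambda$ and $I=(s,s']$, define
$$w_\lambda(I)=\psi\Big(\int_I\lambda\Big),\qquad \ell_\lambda(I)=\log\lambda(s)-\int_I\lambda,\qquad U_\lambda(I)=w_\lambda(I)\Big(\frac{\kappa(s)}{\lambda(s)}-\int_I\kappa\Big).$$
A subscript $B$ stands for $\lambda_B$, so $U_B=w_B\nabla\ell_B$.

### 3.3 Computation

Given parameters $B_k^{(t)}$ and responsibilities $r_{nk}^{(t)}$, set
$$\pi_k^{(t)}=\frac1N\sum_n r_{nk}^{(t)},\qquad W_n=\sum_j r_{nj}^{(t)}w_{B_j^{(t)}}.$$
One iteration is
$$r_{nk}^{(t+1)}\propto\pi_k^{(t)}\exp\big\{(W_n\ell_{B_k^{(t)}})[S_n]\big\},\qquad \sum_k r_{nk}^{(t+1)}=1, \tag{3}$$
$$B_k^{(t+1)}=B_k^{(t)}+lr_k\sum_n r_{nk}^{(t+1)}\,U_{B_k^{(t)}}[S_n]. \tag{4}$$

The averaged weight $W_n$ is the one analysed in ZFY. They print a minus sign in (4), but the likelihood is being maximized. Their sums also contain terms for the end intervals of $[0,T_0]$. There are at most two such terms, and they obey the same bounds as the others. They are absorbed by the additive constant in Lemma 1(a), so we suppress them.

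## 4 Theoretical results

**Assumption 1.** $N_k/N\ge\pi_{low}>0$ for every $k$.

**Assumption 2.** $\|B_k^*\|_1\le\Omega_B$ for every $k$.

**Assumption 3.** $0<\tau\le\lambda_k^*\le\Omega$ for every $k$.

**Assumption 4.** For all $j\ne k$,
$$\int_0^T\Big(\lambda_k^*\log\frac{\lambda_{B_k^*}}{\lambda_{B_j^*}}-\lambda_{B_k^*}+\lambda_{B_j^*}\Big)\ge C_{gap}>0.$$

These are the first four assumptions of ZFY, with the expected log-likelihood ratio per period written out.

**Assumption 5.** The contamination is as in Section 2.2. For a constant $\nu$ and each $n$, at most $\nu(1+\eta L)$ window endpoints are not events of $S_n^\circ$.

The proofs in ZFY charge the whole of each affected gap to the contamination budget. This amounts to windows whose endpoints, other than $0$ and $T_0$, are clean events. Assumption 5 covers that case. It also covers a bounded number of arbitrary windows, and windows whose lengths are bounded below.

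Put $d=x_-/(2\Omega)$ and $D=2x_+/\tau$. A *gap statistic* is a bounded measurable function of intervals, with values in a Euclidean space, that is invariant under translation by $T$ and vanishes unless $d\le|I|\le D$. For every $T$-periodic $\lambda$ with values in $[\tau/2,2\Omega]$, both $w_\lambda$ and $U_\lambda$ are gap statistics.

Let $I_k(s,x)$ be the interval starting at $s$ over which $\lambda_k^*$ has integral $x$, and set
$$\langle f\rangle_k=\int_0^T\lambda_k^*(s)\,\mathbb Ef(I_k(s,X))\,ds.$$

**Lemma 1.** *Under Assumptions 3 and 5, let $f$ be a gap statistic and let $Z_n=k$.*

*(a) Every sequence $S$ satisfies $\|f[S]\|\le CL\|f\|_\infty$. For every realization of the data,*
$$\|f[S_n]-f[S_n^\circ]\|\le C(\eta L+1)\|f\|_\infty.$$

*(b) If $f$ is nonrandom, then*
$$\|\mathbb Ef[S_n^\circ]-L\langle f\rangle_k\|\le\|f\|_\infty,\qquad \mathbb E\|f[S_n^\circ]-\mathbb Ef[S_n^\circ]\|^2\le CL\|f\|_\infty^2.$$

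*(c) If $f(I)=w_{\lambda_k^*}(I)\big(p(s)-\int_Iq\big)$ with $p,q$ bounded and $T$-periodic, then $\langle f\rangle_k=u\int_0^T(p\lambda_k^*-q)$.*

By (b), the population gradient per period is $g_k(B)=\langle U_B\rangle_k$. Write $J_k=-\nabla g_k$ and $\mathcal B_k=\{B:\|B-B_k^*\|<a\}$. We call $\lambda_{k,\min}\le\lambda_{k,\max}$ *curvature bounds* if
$$\Big\|J_k(B)-\frac{\lambda_{k,\max}+\lambda_{k,\min}}2\,\mathrm{Id}\Big\|\le\frac{\lambda_{k,\max}-\lambda_{k,\min}}2\qquad\text{for all }B\in\mathcal B_k. \tag{5}$$
For symmetric $J_k$, this says exactly that the eigenvalues lie in $[\lambda_{k,\min},\lambda_{k,\max}]$ throughout the neighbourhood. That is how these numbers enter the proof in ZFY. Unlike a condition on eigenvalues, (5) is also adequate when $J_k$ is not symmetric, which can happen (Example 5).

**Lemma 2.** *Suppose Assumptions 2 and 3 hold and $u>1/2$. If $a$ is small enough, depending only on $\psi,\kappa,T,\tau,\Omega$, and $\mu\le a$, then*
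$$v^\top J_k(B)v\ge\frac{u-1/2}{2\Omega}\int_0^T(v^\top\kappa)^2\qquad(B\in\mathcal B_k,\ v\in\mathbb R^H).$$
*Positive curvature bounds exist, and all curvature bounds satisfy $\lambda_{k,\max}\ge1/C$.*

**Theorem 1.** *Suppose Assumptions 1–5 hold and $u>1/2$. There are constants $a,b,G>0$, not depending on $N,L,\eta,\mu$, such that the following holds if $\mu\le a$. Take any positive curvature bounds and set*
$$lr_k=\frac{2}{(\lambda_{k,\max}+\lambda_{k,\min})N_kL}.$$
*For each $\delta\in(0,1)$, with probability at least $1-\delta$ there is a set $\mathcal E\subset[N]$ of size at most $C_\delta N/L$ with the following property. Whenever*
$$\|B_k^{(t)}-B_k^*\|<a\quad(k\in[K]),\qquad r_{nZ_n}^{(t)}\ge1-b\quad(n\notin\mathcal E), \tag{6}$$
*every $k$ satisfies*
$$\|B_k^{(t+1)}-B_k^*\|\le\Big(\frac{\lambda_{k,\max}-\lambda_{k,\min}}{\lambda_{k,\max}+\lambda_{k,\min}}+\gamma\Big)\|B_k^{(t)}-B_k^*\|+\epsilon^{unif}, \tag{7}$$
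*where*
$$\epsilon^{unif}=C_\delta\sqrt H\Big(\frac1{\sqrt{NL}}+\eta+\frac1L+\mu\Big).$$
*The number $\gamma$ is nonrandom. For fixed $\delta$, it tends to $0$ as $L\to\infty$, uniformly in $N$ and $\eta$. If also $\eta\le b$ and $L\ge L_\delta$, then*
$$r_{nZ_n}^{(t+1)}\ge1-e^{-GL}\ge1-b\qquad(n\notin\mathcal E). \tag{8}$$

For $\mu=0$, inequality (7) is the conclusion of Theorem 4 of ZFY, with the same shrink rate and the same order of error. The following remarks compare the hypotheses.

**Remark 1.** ZFY require $\mathbb E[(1-X)\psi(X)]>0.5/(1-\eta_{max})$. The left side is zero by (1), so the printed theorem is vacuous. The stated purpose of the condition is to retain half of the observation time, and the fraction retained from a clean sequence is $\mathbb E[X\psi(X)]=u$. We therefore read it as $u>0.5/(1-\eta_{max})$, and we assume only $u>1/2$. This holds for all large $\rho$. Their further inequality relating $\eta$ to $C_{gap}$ is not needed for (7).

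**Remark 2.** In their analysis, ZFY define the responsibilities implicitly, as a fixed point of (3) at the current parameters, and they treat that fixed point as close to the true labels. The second half of (6) records this choice, which is available for all parameters in the balls $\mathcal B_k$.

Indeed, let $\eta\le b$ and $L\ge L_\delta$. By (8), the continuous map (3) preserves the compact convex set of responsibilities allowed by (6). Brouwer's theorem gives a fixed point in that set, and with this choice only the hypothesis on $B^{(t)}$ remains. For other $\eta$ and $L$, our proof of (7) allows arbitrary responsibilities. Some such choice is necessary, since wrong labels can also reproduce themselves (Example 2).

**Remark 3.** ZFY define the population gradient at finite $L$ and include in it the responsibilities at $B^*$. For a clean sequence, Step 1 of our proof shows that these differ from the true label indicators by $O(1/L)$ in mean. By Lemma 1, the two Jacobians then differ by $O(1/L)$ uniformly on $\mathcal B_k$, which affects only $\gamma$.

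**Remark 4.** ZFY also mention misspecified and self-exciting working models, although their proof is written for a correctly specified Poisson model. Their bound is false in general for both extensions (Examples 3 and 4). It is also false for unrestricted window endpoints (Example 1).

**Corollary 1.** *In Theorem 1, let $\eta\le b$ and $L\ge L_\delta$, and let $\zeta$ be the largest shrink rate in (7). Suppose $\zeta<1$, as holds for large $L$, and $\epsilon^{unif}<(1-\zeta)a$. On the same event, if (6) holds at $t=0$, then it holds for all $t$, and*
$$\|B_k^{(t)}-B_k^*\|\le\zeta^ta+\frac{\epsilon^{unif}}{1-\zeta}.$$

This follows from (7) and (8) by induction.

## 5 Conclusion

The weights of ZFY discard both very short and very long gaps. Every sum in the algorithm is therefore a sum of bounded contributions, one per period, with finite-range dependence on clean data. Together with a curvature estimate, this gives local linear convergence. A version for self-exciting models would need weights that also limit the influence of the contaminated past.

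---

# Supplementary Material

Section A proves Theorem 1 and Section B proves the two lemmas. The examples in Section C are not used in the proofs.

## A Proof of Theorem 1

We first control the labels, then compare the update with a clean gradient step, and finally show that this step contracts.

Let $G=uC_{gap}/5$. The constant $b\le\min(\tau,1)/2$ is fixed in Step 1. Take $a$ small enough for Lemma 2 and such that $a(1+\kappa_{\max}\sqrt H)\le b$. For $B\in\mathcal B_k$, the function $\lambda_B$ is then uniformly within $b$ of both $\lambda_k^*$ and $\lambda_{B_k^*}$. In particular, it takes values in $[\tau/2,2\Omega]$.

For intensities in this range and $|I|\le D$, the quantities $w_\lambda$, $\ell_\lambda$ and $U_\lambda/\sqrt H$ are bounded by $C$. They are also $C$-Lipschitz in $\lambda$ for the supremum norm. Moreover, $-\nabla U_B=V_{\lambda_B}$, where
$$V_\lambda(I)=w_\lambda(I)\frac{\kappa(s)\kappa(s)^\top}{\lambda(s)^2}-\psi'\Big(\int_I\lambda\Big)\Big(\frac{\kappa(s)}{\lambda(s)}-\int_I\kappa\Big)\Big(\int_I\kappa\Big)^{\!\top}. \tag{9}$$
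This is a gap statistic with Frobenius norm at most $CH$, and $\lambda\mapsto V_\lambda$ is uniformly continuous for the supremum norms. By dominated convergence, $J_k(B)=\langle V_{\lambda_B}\rangle_k$.

Put $h_k=2/(\lambda_{k,\max}+\lambda_{k,\min})$. Lemma 2 gives $h_k\le C$. We drop the superscript $(t)$ and write $+$ for $(t+1)$.

**Step 1: the labels.** For $j\ne k$, let
$$f_{kj}=w_{\lambda_k^*}\,(\ell_{B_k^*}-\ell_{B_j^*}).$$
Lemma 1(c) and Assumption 4 give $\langle f_{kj}\rangle_k\ge5G$. Define
$$\mathcal E=\{n:\ f_{Z_nj}[S_n^\circ]<4GL\text{ for some }j\ne Z_n\}.$$
By Lemma 1(b) and Chebyshev's inequality, $\mathbb P(n\in\mathcal E)\le C/L$. By Markov's inequality, $|\mathcal E|\le C_\delta N/L$ with probability at least $1-\delta/3$. We work on this event and assume, until the last paragraph of the proof, that $\eta\le b$ and $L\ge L_\delta$.

Let $n\notin\mathcal E$, $Z_n=k$ and $j\ne k$. By (6) and the Lipschitz bounds, the gap statistic $f=W_n(\ell_{B_k}-\ell_{B_j})$ satisfies $\|f-f_{kj}\|_\infty\le Cb$. Lemma 1(a) holds for every realization, so it applies even though $f$ depends on the data. It gives
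$$f[S_n]\ge f_{kj}[S_n^\circ]-C(bL+\eta L+1)\ge2GL,$$
once $b$ is fixed small enough and $L_\delta$ large enough. Neither choice involves $H$.

For large $L_\delta$, we also have $\pi_k\ge(1-b)(\pi_{low}-|\mathcal E|/N)\ge\pi_{low}/4$. Hence (3) yields
$$1-r_{nk}^+\le\sum_{j\ne k}\frac{\pi_j}{\pi_k}e^{-2GL}\le\frac4{\pi_{low}}e^{-2GL}\le e^{-GL}\le b.$$
This proves (8).

**Step 2: reduction to clean data.** Define
$$\hat g_k(B)=\frac1{N_kL}\sum_{n:Z_n=k}U_B[S_n^\circ].$$
In (4), first replace $r_{nk}^+$ by $\mathbf 1\{Z_n=k\}$, and then replace $S_n$ by $S_n^\circ$. Step 1, Lemma 1(a) and Assumption 1 give
$$\|B_k^+-B_k-h_k\hat g_k(B_k)\|\le C\sqrt H\Big(\frac{|\mathcal E|}N+e^{-GL}+\eta+\frac1L\Big)\le C_\delta\sqrt H\Big(\eta+\frac1L\Big). \tag{10}$$

**Step 3: contraction.** Lemma 1(c) gives $\langle U_{\lambda_k^*}\rangle_k=0$, so $\|g_k(B_k^*)\|\le C\sqrt H\mu$. By Lemma 1(b) and the independence of the clean sequences,
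$$\mathbb E\|\hat g_k(B_k^*)\|\le C\sqrt H\Big(\frac1{\sqrt{NL}}+\frac1L+\mu\Big). \tag{11}$$

Let $\Delta_k=\sup_{B\in\mathcal B_k}\|\nabla\hat g_k(B)+J_k(B)\|$. At each fixed $B$, this norm has mean at most $CH/\sqrt L$, by Lemma 1(b) applied to (9). By Lemma 1(a), the function $\nabla\hat g_k+J_k$ has a nonrandom modulus of continuity $\omega$ that does not depend on $N$ or $L$. Comparing with a finite $\varepsilon$-net $\mathcal N_\varepsilon$ of the ball gives
$$\mathbb E\Delta_k\le\beta_L:=\inf_{\varepsilon>0}\Big\{\omega(\varepsilon)+\frac{CH|\mathcal N_\varepsilon|}{\sqrt L}\Big\},\qquad \beta_L\to0\text{ as }L\to\infty.$$

By Markov's inequality, outside a further event of probability $2\delta/3$, two bounds hold for all $k$. First, $\|\hat g_k(B_k^*)\|$ satisfies the bound in (11) with $C_\delta$ in place of $C$. Second, $h_k\Delta_k\le\gamma:=C_\delta\beta_L$.

By (5), the derivative of the map $B\mapsto B+h_k\hat g_k(B)$ on $\mathcal B_k$ then has norm at most
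$$\zeta_k:=\frac{\lambda_{k,\max}-\lambda_{k,\min}}{\lambda_{k,\max}+\lambda_{k,\min}}+\gamma.$$
The mean value inequality gives
$$\|B_k+h_k\hat g_k(B_k)-B_k^*\|\le\zeta_k\|B_k-B_k^*\|+h_k\|\hat g_k(B_k^*)\|.$$
Adding (10) proves (7). The three events we used depend only on the clean data, so the conclusion holds simultaneously for all iterates satisfying (6).

Finally, suppose $\eta>b$ or $L<L_\delta$. For arbitrary responsibilities, Lemma 1(a) gives $\|B_k^+-B_k^*\|\le a+C\sqrt H$. This is at most $\epsilon^{unif}$ after enlarging $C_\delta$. ∎

## B Proof of Supporting Lemmas

**Proof of Lemma 1.** In (a) and (b) we may assume $\|f\|_\infty=1$. Call a gap *active* if $f$ is nonzero on it. The active gaps of a sequence are disjoint and have length at least $d$. Hence at most $1+T/d$ of them start in any period.

(a) This count proves the first bound. For the second, note that a gap of either sequence whose closure avoids all windows is a gap of both. The interior of any other gap lies in a window or contains a window endpoint.

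Each sequence has at most $\eta T_0/d$ active gaps of the first kind. The two sequences agree at window endpoints, so an endpoint interior to a gap is not a clean event. Each sequence therefore has at most $\nu(1+\eta L)$ gaps of the second kind. Summing these counts proves the bound.

(b) Extend $S_n^\circ$ to a Poisson process on $[0,\infty)$. Let $Y_l$ be the sum of $f$ over the gaps starting in period $l$. Then $f[S_n^\circ]$ differs from $Y_1+\dots+Y_L$ by at most one term, from the gap that crosses $T_0$.

The $Y_l$ are identically distributed and bounded by $1+T/d$. Also, $Y_l$ is determined by the events in $[(l-1)T,\,lT+D]$. Thus $Y_l$ and $Y_{l'}$ are independent when $|l-l'|>1+D/T$, which gives the variance bound.

For the mean we use the Mecke equation (Last and Penrose, 2017, Theorem 4.1). It states that, for a Poisson process $S$ with intensity $\lambda$ and measurable $F\ge0$,
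$$\mathbb E\sum_{s\in S}F(s,S)=\int\mathbb EF(s,S\cup\{s\})\,\lambda(s)\,ds.$$
The interval from a fixed $s$ to the next event is distributed as $I_k(s,X)$. Applying the equation to the positive and negative parts of each coordinate gives $\mathbb EY_1=\langle f\rangle_k$.

(c) Change time to $y=\int_0^s\lambda_k^*$, so that the period becomes $P=\int_0^T\lambda_k^*$. For a $P$-periodic function $\chi$, write
$$A_x\chi(y)=\int_y^{y+x}\chi.$$
If $\chi(y)=q(s)/\lambda_k^*(s)$, then $\int_{I_k(s,x)}q=A_x\chi(y)$. By periodicity, $\int_0^PA_x\chi=x\int_0^P\chi=x\int_0^Tq$. Therefore
$$\langle f\rangle_k=\mathbb E\psi(X)\int_0^Tp\lambda_k^*-\mathbb E[X\psi(X)]\int_0^Tq,$$
and (2) completes the proof. ∎

**Proof of Lemma 2.** Let $J^*=\langle V_{\lambda_k^*}\rangle_k$. Use the same time change, with $\chi(y)=v^\top\kappa(s)/\lambda_k^*(s)$. Let $\|\cdot\|_2$ and $(\cdot,\cdot)$ denote the norm and inner product of $L^2[0,P]$. From (9), completing the square and using (2),
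$$
\begin{aligned}
v^\top J^*v&=u\|\chi\|_2^2+\mathbb E\big[\psi'(X)\big(\|A_X\chi\|_2^2-(\chi,A_X\chi)\big)\big]\\
&=\frac{3u}4\|\chi\|_2^2+\int_0^\infty\psi'(x)e^{-x}\,\big\|A_x\chi-\tfrac12\chi\big\|_2^2\,dx.
\end{aligned}
\tag{12}
$$

We claim that
$$e^{-x}\big\|A_x\chi-\tfrac12\chi\big\|_2^2\le\tfrac38\|\chi\|_2^2\qquad(x\ge1). \tag{13}$$
The operator $A_x$ multiplies the Fourier mode $e^{i\xi y}$ by $xe^{iz}\operatorname{sinc}z$, where $z=\xi x/2$ and $\operatorname{sinc}z=\sin z/z$. Put $\sigma=\operatorname{sinc}2z$. Then $\sigma\in[-1/3,1]$, because $\sigma<0$ forces $|2z|>\pi$. By Cauchy–Schwarz,
$$\operatorname{sinc}^2z=\Big(\int_0^1\cos(z\theta)\,d\theta\Big)^2\le\int_0^1\cos^2(z\theta)\,d\theta=\frac{1+\sigma}2.$$
Consequently,
$$\big|xe^{iz}\operatorname{sinc}z-\tfrac12\big|^2\le\frac{1+\sigma}2x^2-\sigma x+\frac14\le\max\Big\{\Big(x-\frac12\Big)^2,\ \frac{x^2+x}3+\frac14\Big\}.$$
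After multiplication by $e^{-x}$, these two expressions attain their maxima on $[1,\infty)$ at $5/2$ and $(1+\sqrt2)/2$. The maxima are below $0.33$ and $0.35$, respectively. Parseval's identity now gives (13).

We have $\psi'\ge0$ on $[0,1]$, while $\psi'\le0$ on $[1,\infty)$ with integral $-1$ there. So (12) and (13) give
$$v^\top J^*v\ge\frac34\Big(u-\frac12\Big)\|\chi\|_2^2\ge\frac{3(u-1/2)}{4\Omega}\int_0^T(v^\top\kappa)^2.$$
The last quadratic form is positive definite by linear independence. For $B\in\mathcal B_k$ and $\mu\le a$, we have $\|\lambda_B-\lambda_k^*\|_\infty\le a(1+\kappa_{\max}\sqrt H)$. By uniform continuity of (9), $\|J_k(B)-J^*\|$ is uniformly small when $a$ is small. This proves the inequality in the lemma.

There are thus $0<m\le M$ with $v^\top J_kv\ge m\|v\|^2$ and $\|J_k\|\le M$ on $\mathcal B_k$. With $c=M^2/m$, the standard computation for strongly monotone maps gives
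$$\|J_k-c\,\mathrm{Id}\|^2\le M^2-2cm+c^2=c^2-M^2.$$
Hence $c\pm\sqrt{c^2-M^2}$ are positive curvature bounds.

Lastly, (5) implies $v^\top J_kv\le\lambda_{k,\max}\|v\|^2$. Taking $v=B_k^*$, for which $v^\top\kappa\ge\tau/2$ and $\|v\|\le\Omega_B$, gives $\lambda_{k,\max}\ge1/C$. ∎

## C Examples

In Examples 1–4 we start at $B^{(t)}=B^*$. An error bound of order $\sqrt H(1/\sqrt{NL}+\eta+1/L)$ would then force the gradient in (4), divided by $N_kL$, to vanish as $L\to\infty$ and $\eta\to0$.

In Examples 1–3, take $H=1$ and $\kappa\equiv1$. For a Poisson process $S$ of rate $\theta$, Lemma 1(b) shows that $U_1[S]/T_0$ converges in probability to
$$F(\theta)=\theta^2\int_0^\infty\psi(x)(1-x)e^{-\theta x}dx=\theta^2\int_0^\infty\psi(x)(1-x)e^{-x}\big(e^{(1-\theta)x}-e^{1-\theta}\big)dx,$$
where the second equality uses (1). Thus $F(\theta)$ has the sign of $\theta-1$.

**Example 1 (unrestricted windows).** Let $K=1$ and $\lambda^*\equiv1$. Insert an independent Poisson process of rate $1$. Its points fit into windows of arbitrarily small total length, yet the normalized gradient tends to $TF(2)>0$.

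**Example 2 (wrong labels).** Take two equally large clean classes with rates $1$ and $\theta>x_+/x_-$. Their weights have disjoint supports. With $x=B|I|$, we have $\ell_B(I)=\log(xe^{-x})-\log|I|$. Since $\Psi$ is nondecreasing, $\ell_{B_j^*}>\ell_{B_k^*}$ wherever $w_{B_j^*}>0$, for $j\ne k$.

Hence $w_{B_j^*}(\ell_{B_j^*}-\ell_{B_k^*})$ has positive mean even under class $k$. By the argument of Step 1, swapped responsibilities remain swapped outside a fraction $O_p(1/L)$ of the sequences. The normalized gradient for class $1$ then tends to $TF(\theta)>0$.

**Example 3 (misspecification).** Let $K=1$, $\eta=0$ and $\theta>1$. Let $\lambda^*$ equal $\theta$ on the first fraction $p=1/(2\theta-1)$ of each period, and $1/2$ elsewhere. Its average is $1$, so $B^*=1$. As $T\to\infty$,
$$g_1(B^*)/T\to(1-p)F(1/2)+pF(\theta).$$
This is negative for large $\theta$, since $F(\theta)\to0$. Fixing $\theta$ and then $T$ large gives a nonzero limiting gradient.

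**Example 4 (self-excitation).** Let $K=1$ and $\lambda^*\equiv1$. Use the working model $b_1+b_2R(s)$ with $R(s)=\sum_{t_i<s}e^{-(s-t_i)}$, so that $B^*=(1,0)$. At $B^*$, a gap $I=(s,s']$ contributes
$$\psi(|I|)\big((R(s)+1)e^{-|I|}-1\big)\ge-1$$
to the second coordinate of the gradient, and at most $CL$ of these terms are nonzero. Now insert more and more events into one fixed window. The contribution of any later gap with positive weight tends to infinity. No bound can therefore hold uniformly over the contamination.

**Example 5 (asymmetry).** Let $\lambda^*\equiv1$, $\kappa(s)=(1,\cos\xi s,\sin\xi s)^\top$ and $T=2\pi/\xi$. By (9), (2) and the Riemann–Lebesgue lemma,
$$J^*_{32}-J^*_{23}=\frac T\xi\,\mathbb E[\psi'(X)(1-\cos\xi X)]=\frac T\xi\,(u+o(1))\qquad(\xi\to\infty).$$
Thus the Jacobian is not symmetric for large $\xi$.
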